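# One Clustering for Many Measures

Claude

*Autonomous unpublished manuscript*

### The Price of Simultaneous Approximation with Lower-Bounded Sizes

**Abstract** Abu-Khzam, Bazgan, Casel and Fernau proposed nine objectives for partitioning a metric space into clusters of cardinality at least $k$. We ask how well a single partition can approximate several of them at once, and we determine the answer up to a constant factor for every subset of the nine. The best possible ratio is always $\Theta(1)$, $\Theta(\sqrt k)$, $\Theta(k/\log k)$ or unbounded. Seven of the objectives have a common $O(\sqrt k)$-approximation and eight have a common $O(k/\log k)$-approximation. Both can be computed in polynomial time, and both ratios are optimal even for points on a line and with unlimited running time. The ninth objective is incompatible with each of the others.

**Keywords** Clustering · Simultaneous approximation · Lower-bounded facility location · Anonymisation

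## 1 Introduction

A standard way to anonymise a data set is to group its records into clusters of at least $k$ members. Different users will judge the result differently. One cares about the widest cluster, another about the total distortion, a third about the distortion borne by the worst-off cluster. Giving each user a separate partition is unsafe, because clusters from two releases may intersect in a single record. One partition therefore has to serve them all.

Abu-Khzam, Bazgan, Casel and Fernau [1] organised these quality measures into a framework of nine objectives. They noted that the optimal partitions can differ, and they studied the complexity and approximability of each objective separately. Their framework suggests a question which, to our knowledge, has not been asked: *which of the nine objectives can be approximated by the same partition, and how well?*

We answer this for all subsets of the nine (Theorem 1). Known techniques give a common ratio of $O(k)$ for eight of the objectives. We show that the true order is $k/\log k$, and that it drops to $\sqrt k$ when one more objective is left out. The logarithm is a harmonic sum, which measures how thinly a dissolved cluster can be spread along a path. It drives both the lower bound and the algorithm.

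Section 2 gives the definitions and the classification, and Sect. 3 collects structural tools. Section 4 proves the lower bounds. Sections 5 and 6 present the algorithms for seven and for eight objectives. Earlier work is discussed where it is used, and Table 1 in the conclusions summarises the results.

## 2 The Model and the Price of a Set of Objectives

An instance consists of an integer $k\ge2$ and a set $V$ of at least $k$ vertices with a distance $d$ that satisfies the triangle inequality. Distinct vertices may have distance zero. This only simplifies the examples, as adding a tiny amount to all distances between distinct vertices changes every cost arbitrarily little. Following [1], a *$k$-cluster* is a partition of $V$ into any number of sets of cardinality at least $k$. For $P\subseteq V$ let

$$\mathrm{rad}(P)=\min_{c\in P}\max_{v\in P}d(c,v),\qquad \mathrm{diam}(P)=\max_{u,v\in P}d(u,v),\qquad \mathrm{load}(P)=\min_{c\in P}\sum_{v\in P}d(c,v),$$

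and $\mathrm{avg}(P)=\mathrm{load}(P)/|P|$. We fix a vertex attaining $\mathrm{load}(P)$ and call it the *central vertex* of $P$. The triangle inequality gives

$$\mathrm{rad}(P)\le \mathrm{diam}(P)\le 2\,\mathrm{rad}(P),\qquad \mathrm{diam}(P)\le \mathrm{load}(P)\le |P|\,\mathrm{diam}(P).\tag{1}$$

An *objective* combines $f\in\{\mathrm{rad},\mathrm{diam},\mathrm{avg}\}$ with one of $\max_P f(P)$, $\max_P|P|f(P)$ and $\sum_P|P|f(P)$, written $\|\cdot\|_\infty$, $\|\cdot\|_\infty^w$ and $\|\cdot\|_1^w$. We sort the nine objectives into five types.

| Type | Objectives | Representative cost of a $k$-cluster $\mathfrak P$ |
|---|---|---|
| $B$ | rad or diam, with $\Vert\cdot\Vert_\infty$ or $\Vert\cdot\Vert_\infty^w$ | $B(\mathfrak P)=\max_P\mathrm{diam}(P)$ |
| $W$ | rad or diam, with $\Vert\cdot\Vert_1^w$ | $W(\mathfrak P)=\sum_P\lvert P\rvert\,\mathrm{diam}(P)$ |
| $S$ | avg with $\Vert\cdot\Vert_1^w$ | $S(\mathfrak P)=\sum_P\mathrm{load}(P)$ |
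| $L$ | avg with $\Vert\cdot\Vert_\infty^w$ | $L(\mathfrak P)=\max_P\mathrm{load}(P)$ |
| $U$ | avg with $\Vert\cdot\Vert_\infty$ | $U(\mathfrak P)=\max_P\mathrm{avg}(P)$ |

The minima of these costs are denoted $B^*,W^*,S^*,L^*,U^*$. A $k$-cluster is *lean* if all its clusters have fewer than $2k$ vertices. By (1), a lean $\beta$-approximation for a representative cost is a $4\beta$-approximation for every objective of that type.

The *price* $\pi_k(\mathcal M)$ of a non-empty set $\mathcal M$ of objectives is the infimum of all $\beta$ such that every instance with lower bound $k$ has a $k$-cluster which is a $\beta$-approximation for all objectives in $\mathcal M$.

**Theorem 1** *Let $\mathcal T$ be the set of types that occur in $\mathcal M$. If $|\mathcal T|=1$, then $\pi_k(\mathcal M)=\Theta(1)$. Otherwise:*

- *(a) $\pi_k(\mathcal M)=\Theta(\sqrt k)$ if $\mathcal T\subseteq\{B,W,S\}$ or $\mathcal T=\{B,L\}$;*
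- *(b) $\pi_k(\mathcal M)=\Theta(k/\log k)$ if $\mathcal T$ contains $L$ and at least one of $W,S$, but not $U$;*
- *(c) $\pi_k(\mathcal M)=\infty$ for all $k\ge2$ if $U\in\mathcal T$.*

These cases are exhaustive. The proof is completed at the end of Sect. 6. All hidden constants in this paper are absolute.

Simultaneous guarantees have been studied when the *number* of centres is prescribed: for the centre and median objectives by Alamdari and Shmoys [4], for symmetric norms by Chakrabarty and Swamy [5], and for combinations of maxima and sums by Han and Anshelevich [7]. Herold, Kipouridis and Spoerhase [8] combine a norm within clusters with a norm across clusters, optimising one combination at a time. In those models the objectives compete for a limited number of centres. Here they compete for the vertices needed to fill the clusters.

## 3 Structural Properties

Our algorithms work with *anchored* $k$-clusters, in which every cluster has an *anchor* in $V$. The anchor need not belong to its cluster, and clusters may share an anchor. The *offset* $e(v)$ is the distance from $v$ to the anchor of its cluster. We write $e(X)=\sum_{v\in X}e(v)$ and $\hat e(X)=\max_{v\in X}e(v)$. The next lemma is a variant of the splitting argument in [1, Theorem 1].

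**Lemma 1** *From an anchored $k$-cluster $\mathfrak P$ one can compute in polynomial time a lean $k$-cluster with*

$$B\le2\hat e(V),\qquad L\le2\max_{P\in\mathfrak P}e(P),\qquad S\le2e(V),\qquad W\le4k\sum_{P\in\mathfrak P}\hat e(P)+4e(V).$$

*Proof* Sort each cluster $P$ by non-increasing offset and cut it into consecutive blocks of $k$ vertices, the last block absorbing the remainder. Each offset in a block other than the first is at most the average offset in the preceding block. Hence

$$\sum_{\text{blocks }X\text{ of }P}\hat e(X)\le\hat e(P)+e(P)/k.\tag{2}$$

Every block has $|X|<2k$ and $\mathrm{diam}(X)\le2\hat e(X)$. Measuring from its vertex of smallest offset gives $\mathrm{load}(X)\le2e(X)$. The four bounds follow. □

Let $N(v)$ be a fixed set of $k$ vertices nearest to $v$, including $v$. Let $\rho(v)$ be the largest and $\mu(v)$ the average distance from $v$ to the vertices of $N(v)$. Both functions are 1-Lipschitz. Put $\bar\rho=\max_v\rho(v)$. If $\bar\rho=0$, some lean $k$-cluster has cost zero for all objectives, so we assume $\bar\rho>0$.

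**Lemma 2**

- *(a) $\bar\rho\le B^*\le L^*$, $\ \sum_v\rho(v)\le W^*$, and $\sum_v\mu(v)\le2S^*\le2W^*$.*
- *(b) Let $t>0$. If the vertices of $Z$ have pairwise distance at least $t$ and all satisfy $\rho\ge t/2$, then $|Z|\le2S^*/t$.*

*Proof* Let $P$ be a cluster of any $k$-cluster, with central vertex $c$. Every $v\in P$ has $\rho(v)\le\mathrm{diam}(P)$ and $\mu(v)\le d(v,c)+\mu(c)\le d(v,c)+\mathrm{avg}(P)$. Together with (1) this gives (a).

For (b), it suffices to show $\mathrm{load}(P)\ge jt/2$, where $j=|P\cap Z|$. For $j=1$ this follows from $\mathrm{load}(P)\ge\mathrm{diam}(P)\ge t/2$. For $j\ge2$, average $d(z,c)+d(z',c)\ge t$ over all pairs in $P\cap Z$. □

## 4 Incompatibility Results

The bounds in this section concern the existence of good partitions and need no complexity assumption. It was observed in [1] that type $U$ favours very large clusters, which dilute an outlier. This puts it in conflict with everything else.

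**Proposition 1** *The objective of type $U$ and any other objective together have price $\infty$, for every $k\ge2$.*

*Proof* Let $x\ge k$ be an integer. On the real line, place $k$ vertices at $0$, one at $1$, and $x^2$ at $x+1$. Joining the single vertex to the left group costs at most $k+1$ for each of the eight other objectives. Joining it to the right group shows $U^*\le1/x$.

If some cluster contains both a vertex at $x+1$ and a vertex elsewhere, the eight other costs are at least $x/2$. Otherwise the $k+1$ left vertices form one cluster, and $U\ge1/(k+1)$. In both cases one of the two ratios is at least $x/(2k+2)$, and $x$ is arbitrary. □

**Proposition 2** *Any two objectives of different types from $\{B,W,S\}$, and any two of types $B$ and $L$, have price $\Omega(\sqrt k)$.*

*Proof* Let $x=\lceil\sqrt k\,\rceil$. Place $k+1$ vertices at $-x$, $k-1$ at $0$, and $k$ at $1$. Completing the group at $0$ with one vertex from $-x$ shows $S^*,L^*\le x$. Merging the groups at $0$ and $1$ gives a lean $k$-cluster with $B=1$ and $W<2k$. So a $k$-cluster which mixes position $-x$ with another position has ratio at least $x/4$ for all objectives of types $B$ and $W$. In every other $k$-cluster, the $2k-1$ vertices at $0$ and $1$ form one cluster of load $k-1$. This gives ratio at least $(k-1)/x$ for $S$ and $L$.

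It remains to separate $B$ from $W$. Take $k$ groups, each consisting of $k$ coinciding vertices and one outlier at distance $1$ from them. Vertices of different groups have distance $x$. The groups form a lean $k$-cluster with $B=1$, and collecting the outliers in one cluster shows $W^*\le kx$. Mixing two groups gives ratio at least $x/4$ for type $B$. Otherwise every group is a cluster, which gives ratio at least $(k+1)/x$ for type $W$. □

The maximum load is in much stronger conflict with the sum objectives, even with the sum of the same loads.

**Theorem 2** *For $k\ge3$, the objective of type $L$ and any objective of type $S$ or $W$ together have price at least $\lambda=k/(8\ln k)$, even on the real line.*

*Proof* Use the positions $0,1,\dots,k^2$. Place $k-1$ vertices at $0$, $k+1$ at $k^2$, and $k$ at every other position. Passing one vertex from each positive position to its left neighbour shows $L^*\le1$. Merging the positions $0$ and $1$ shows $S^*<k$ and $W^*<2k$.

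Consider a $k$-cluster with $L\le\lambda$. Each cluster has at least $k-\lambda>(k+1)/2$ vertices at the position of its central vertex. Hence no position holds two central vertices.

Suppose that some position holds none. A cluster centred at distance $j$ from it contains at most $\lfloor\lambda/j\rfloor$ of its vertices. The number of vertices at this position is therefore at most

$$2\sum_{1\le j\le\lambda}\frac\lambda j\le2\lambda(1+\ln k)\le\frac k2<k-1,$$

a contradiction.

There are thus $k^2+1$ clusters on $(k^2+1)k$ vertices, so each has exactly $k$ vertices. For $i<k^2$, the number of vertices at positions $0,\dots,i$ is not divisible by $k$, so some cluster spans the interval $[i,i+1]$. Consequently $\sum_P\mathrm{diam}(P)\ge k^2$. By (1), the ratio is at least $k$ for $S$ and at least $k^2/4$ for both objectives of type $W$. Both numbers exceed $\lambda$. □

## 5 Approximating Seven Objectives

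The nearest-neighbour approach of Epasto, Mahdian, Mirrokni and Zhong [6] keeps every vertex $v$ within $O(\rho(v))$ of its anchor. By (1) and Lemmas 1 and 2, this yields a common $O(k)$-approximation for all types except $U$. To do better, we start from two known algorithms for single objectives.

- **Lower-bounded facility location** asks to assign clients to facilities in a metric space so that every facility used serves at least $k$ clients, minimising opening costs plus assignment distances. It has a polynomial-time constant-factor approximation due to Svitkina [10], improved to the ratio $82.6$ by Ahmadian and Swamy [3]. With zero opening costs and Lemma 1, we obtain a lean $k$-cluster $\mathfrak Q_S$ with $S(\mathfrak Q_S)=O(S^*)$.
- **$r$-Cellular clustering**, with $r=k$ and zero facility costs, asks for a $k$-cluster minimising the sum of cardinality times radius. Aggarwal et al. [2] give a polynomial-time constant-factor approximation. We obtain a $k$-cluster $\mathfrak Q_W$ with $W(\mathfrak Q_W)=O(W^*)$.

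These results matter only for the running time. For Theorem 1 one may use optimal solutions instead. We first show how to remove all long connections from a given solution.

**Lemma 3** *From a $k$-cluster $\mathfrak P$ and a number $\alpha\ge1$ one can compute in polynomial time a lean $k$-cluster with $B=O(\alpha\bar\rho)$ and*

$$W=O\Big(W(\mathfrak P)+\tfrac k\alpha S(\mathfrak P)\Big),\qquad S=O\Big(S(\mathfrak P)+\min\big\{W(\mathfrak P),\tfrac k\alpha S(\mathfrak P)\big\}\Big).$$

*Proof* Anchor each cluster at its central vertex $c$, and let $\beta(c)$ be its largest offset. Then $\rho(c)\le\beta(c)$ and $k\sum_c\beta(c)\le W(\mathfrak P)$. Release all vertices of offset greater than $\alpha\bar\rho$. Their number $z$ satisfies $z\bar\rho\le S(\mathfrak P)/\alpha$. Call an anchor *short* if it holds fewer than $k$ vertices.

*Phase 1.* While a short anchor $c$ has a vertex $u\in N(c)$ which is unassigned or strictly closer to $c$ than to its current anchor, assign $u$ to $c$. Each vertex moves at most $|V|$ times. The total number of missing vertices never grows, so at most $z$ anchors are short at the end. From now on, "short" refers to this moment. All offsets at $c$ are at most $\min\{\beta(c),\alpha\bar\rho\}$, and no offset exceeds its original value. If $c$ is short, every vertex of $N(c)$ is assigned to an anchor within $2\rho(c)$ of $c$.

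*Phase 2.* Scan the short anchors by non-decreasing $\rho$. Keep $c$ if all of $N(c)$ is assigned to short anchors and $N(c)$ is disjoint from $N(c')$ for every $c'$ kept earlier. Then assign $N(c)$ to each kept $c$. Every other short anchor $c$ has an anchor within $2\rho(c)$ which is kept or not short. Move the remaining vertices of $c$ there and delete $c$.

Now every anchor holds at least $k$ vertices. All offsets are at most $(\alpha+2)\bar\rho$, and $\sum\hat e\le3\sum_c\beta(c)$. This phase raises the total offset by at most

$$2k\sum_{c\text{ short}}\rho(c)\le2\min\{W(\mathfrak P),kz\bar\rho\}.$$

*Phase 3.* While some $N(v)$ is entirely unassigned, make it a cluster with anchor $v$. Afterwards, all unassigned vertices $v$ simultaneously join the cluster of an assigned vertex of $N(v)$. A vertex placed in this phase gets an offset of at most $(\alpha+3)\bar\rho$, which is less than four times its original offset. It raises $\sum\hat e$ by at most $\bar\rho$. Thus $k\sum\hat e\le3W(\mathfrak P)+kz\bar\rho$, and Lemma 1 completes the proof. □

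**Theorem 3** *For $1\le\alpha\le\sqrt k$ one can compute in polynomial time a lean $k$-cluster with*

$$B=O(\alpha\bar\rho),\qquad W=O(k/\alpha)\,W^*,\qquad S=O(k/\alpha)\,S^*.$$

*In particular, the seven objectives of types $B,W,S$ have a common $O(\sqrt k)$-approximation.*

*Proof* If $W(\mathfrak Q_W)\ge\sqrt k\,S(\mathfrak Q_S)$, apply Lemma 3 to $\mathfrak Q_S$. The result has $S=O(k/\alpha)S^*$. Since $\mathfrak Q_S$ is lean, (1) gives $W(\mathfrak Q_S)\le2kS(\mathfrak Q_S)$. So the result has $W=O(kS(\mathfrak Q_S))=O(\sqrt k)W^*$.

Otherwise apply Lemma 3 to $\mathfrak Q_W$. As $S(\mathfrak Q_W)\le W(\mathfrak Q_W)$, the result has $W=O(k/\alpha)W^*$ and $S=O(W(\mathfrak Q_W))=O(\sqrt k)S^*$. In both cases $\sqrt k\le k/\alpha$ finishes the proof. □

*Remark 1* The whole trade-off is optimal. Take $x=2\alpha$ in the two instances of Proposition 2. Then $B\le\alpha B^*$ forces the ratio $\Omega(k/\alpha)$ for $S$ and for $W$, respectively.

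**Proposition 3** *Every instance has a lean $k$-cluster with $B\le2\sqrt k\,B^*$ and $L\le4\sqrt k\,L^*$.*

*Proof* If $L^*\le\sqrt kB^*$, apply Lemma 1 to an $L$-optimal solution anchored at its central vertices. This gives $B\le L\le2L^*$. Otherwise do the same with a $B$-optimal solution, which gives $B\le2B^*$ and $L\le4kB^*$. □

## 6 Approximating Eight Objectives

The ratio obtained in [1] for type $L$ alone is $4k-2$. We now achieve $O(k/\log k)$ for types $B,W,S,L$ together, which matches Theorem 2.

A few distant vertices hardly affect the load of a cluster, but they can dominate its diameter. The first lemma deals with this by collecting such vertices in bundles. For an anchored cluster $P$, let $b(P)$ be its $k$-th smallest offset.

**Lemma 4** *Given an anchored $k$-cluster with offsets at most $\Delta$ and an integer $h\ge4$, one can compute in polynomial time a lean $k$-cluster with*

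$$B=O(h\Delta),\qquad L=O\big(\max_Pe(P)+h^4\Delta\big),\qquad S=O\Big(e(V)+h^2\sum_P\hat e(P)\Big),$$

$$W=O\Big(k\sum_Pb(P)+\big(\tfrac kh+h^2\big)\big(e(V)+W^*\big)\Big).$$

*Proof* Throughout, $e$ denotes the given offsets. Remove from each $P$ the $\min\{h,|P|-k\}$ vertices of largest offset. The remaining offsets in $P$ are at most $b(P)+e(P)/h$. The set $Y$ of removed vertices has $e(Y)\le h\sum_P\hat e(P)$.

Let $\varphi(v)\le e(v)$ be the distance from $v$ to the nearest anchor. Say that $v\in Y$ has *level* $j\in\mathbb Z$ if $2^j\le\varphi(v)<2^{j+1}$. While possible, form a *bundle* of $h^2$ unbundled vertices of a common level $j$ which lie within $h2^j$ of one of them.

Put each bundle into the former cluster of its member $u$ of smallest offset. The new offsets are at most $e(u)+2h2^j\le3h\,e(u)$. A cluster receives at most $h$ bundles, which add at most $3h^4\Delta$ to its total offset. Since $e(u)$ is at most the average offset in its bundle, all bundles together add at most $3e(V)/h$ to the sum of the largest offsets.

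Put each vertex of the remaining set $Y'\subseteq Y$ into a cluster with a nearest anchor. No set of diameter at most $h2^j$ contains $h^2$ vertices of $Y'$ of level $j$. So a cluster receives fewer than $h^2$ of them per level, with total offset at most $4h^2\Delta$.

To bound $\sum_{v\in Y'}\varphi(v)$, let $R$ be a cluster of a $W$-optimal solution. The vertices of $Y'\cap R$ on levels with $h2^j<\mathrm{diam}(R)$ contribute at most $2|R|\,\mathrm{diam}(R)/h$. Every other level contains fewer than $h^2$ vertices of $Y'\cap R$. These levels together contribute at most

$$4h^2\max_{v\in R}\varphi(v)\le4h^2\big(\mathrm{diam}(R)+e(R)/k\big),$$

because $\varphi$ is 1-Lipschitz. Summing over $R$, the new sum of the largest offsets is at most

$$\sum_Pb(P)+\frac{4e(V)+2W^*}h+\frac{4h^2}k\big(W^*+e(V)\big).$$

The new total offset is at most $e(V)+3h\,e(Y)$. This is bounded both by $e(V)+3h^2\sum_P\hat e(P)$ and by $4h\,e(V)$. Now apply Lemma 1. □

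From here on let $m=\lfloor k^{1/128}\rfloor$. No attempt is made to optimise exponents.

The main construction uses two known ideas. It selects centres greedily by local radius, in the manner of Mettu and Plaxton [9]. As in [3, 10], it then takes centres that are at least half full and either fills or closes each of them. The new difficulty is that closing a centre must not overload its neighbours. We show that such a centre can be filled from a small surrounding region, or has a very close neighbour, or has enough clusters around it to be spread harmonically. The solution $\mathfrak Q_S$ is used to make closings rare.

**Lemma 5** *Let $m$ exceed a suitable absolute constant, and suppose $L^*\le1$. Then one can compute in polynomial time an anchored $k$-cluster such that*

- *(i) all offsets are $O(m^{11})$;*
- *(ii) $e(P)=O(k/\log m)$ for every cluster $P$;*
- *(iii) $e(V)=O(k/m)\,S^*$ and $e(V)=O(m^{28})\,W^*$;*
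- *(iv) $\sum_P\hat e(P)=O(m^{28})\,S^*$;*
- *(v) $k\sum_Pb(P)=O(m^{28})\,W^*$.*

*Proof* Put $g=m^{11}$ and $\theta=m^{-17}$. For the analysis only, fix a $k$-cluster $\mathfrak P^*$ with $L(\mathfrak P^*)\le1$. A *component* is a connected component of the graph joining vertices at distance at most $1$. Each cluster of $\mathfrak P^*$ lies in one component. So does each $N(v)$, since $\bar\rho\le1$.

Call $v$ *dense* if $\mu(v)\le\theta$, and *sparse* otherwise. By Lemma 2(a) there are at most $2S^*/\theta$ sparse vertices. A central vertex of $\mathfrak P^*$ has $\mu\le1/k\le\theta/2$, so every sparse vertex is farther than $\theta/2$ from it. Hence each cluster of $\mathfrak P^*$ contains at most $2/\theta$ sparse vertices and at least $k/2$ dense ones.

**Step 1: Choosing centres.** Mark every component that has at most $mk$ vertices and contains a vertex with $\rho\ge1/(2m^2)$. By Lemma 2(b), at most $2m^2S^*$ components are marked. Let $\sigma(v)=\mu(v)+m/k$ in marked components, and $\sigma(v)=\mu(v)$ elsewhere. Then $\sum_v\sigma(v)=O(m^4S^*)$, and dense vertices have $\sigma\le2\theta$.

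Scan the dense vertices by non-decreasing $\sigma$, and add $v$ to a set $C_0$ unless $C_0$ already has a member within $4\sigma(v)$ of $v$. Distinct $c,c'\in C_0$ then satisfy

$$d(c,c')>4\max\{\sigma(c),\sigma(c')\}.\tag{3}$$

The *core* of $c\in C_0$ consists of the vertices of $N(c)$ within $2\mu(c)$ of $c$. Cores have at least $k/2$ vertices by Markov's inequality, and they are disjoint by (3).

Every $v$ in the core of $c$ has $\sigma(v)\ge\sigma(c)/2$. Otherwise $v$, which lies in the component of $c$, is dense and was scanned before $c$. Some $c'\in C_0\setminus\{c\}$ then lies within $4\sigma(v)<2\sigma(c)$ of $v$, contradicting (3).

Let $q(v)$ be the distance from $v$ to the nearest central vertex of $\mathfrak Q_S$, so that $\sum_vq(v)=O(S^*)$. We average over the cores, first for $\sigma$ and then for the 1-Lipschitz functions $q$ and $\rho$. This gives

$$k\sum_{c\in C_0}\sigma(c)=O(m^4S^*),\qquad k\sum_{c\in C_0}q(c)=O(m^4S^*),\qquad k\sum_{c\in C_0}\rho(c)=O(m^4W^*).\tag{4}$$

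Call $c\in C_0$ *new* if $q(c)>1/m$. Then $q\ge1/(2m)$ on its core, so the number of new members is $O(mS^*/k)$.

Every other member of $C_0$ picks a nearest central vertex of $\mathfrak Q_S$. Among those picking the same vertex, keep one with smallest $q$, call it *old*, and discard the rest. For an old $c$, let $Q_c$ consist of $k$ vertices of the cluster of $\mathfrak Q_S$ it picked. These sets are disjoint, and by (4) we have $\sum_c\sum_{v\in Q_c}d(v,c)=O(m^4S^*)$.

The old and new members form the set $C$ of *centres*. A discarded $c$ is within $2q(c)$ of a centre. Hence a dense $v$ has $d(v,C)\le4\sigma(v)+2\min\{1/m,\ q(v)+4\sigma(v)\}$, which yields

$$d(v,C)\le3/m\ \text{ for dense }v,\qquad\sum_{v\text{ dense}}d(v,C)=O(m^4S^*).\tag{5}$$

Every vertex is within $1$ of a dense vertex, and so within $2$ of a centre of its own component. The centres of a component are therefore connected by links of length at most $5$. Breadth-first search gives:

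(∗) For every centre $c$, the other centres of its component can be listed as $c_1,c_2,\dots$ with $d(c,c_j)\le5j$.

Let $\ell(c)$ be the distance from $c$ to the nearest other centre, or $\infty$ if there is none. This value stays fixed when centres are closed later. Call $c$ *fine* if $\ell(c)\le m^{-2}$, and *coarse* otherwise. Define

$$H_c=\{v\in N(c):d(v,c)<\ell(c)/2\},\qquad\delta(c)=k-|H_c|.$$

The sets $H_c$ are disjoint, and $H_c$ contains the core of $c$. Call $c$ *deficient* if $\delta(c)>0$. In that case every vertex outside $H_c$ has distance at least $\ell(c)/2$ from $c$, and

$$\ell(c)\le2\rho(c)\le2,\qquad\delta(c)\,\ell(c)\le2k\mu(c)\le2k\theta.\tag{6}$$

In particular, coarse centres have $\delta(c)\le2k/m^{15}$. Let $n_0$ be the number of coarse deficient centres. Each has $\rho>1/(2m^2)$, so Lemma 2(b) and (4) give

$$n_0\le2m^2S^*,\qquad n_0=O(m^6W^*/k).\tag{7}$$

Each centre $c$ now builds a set $X_c$ with anchor $c$, starting from $X_c=H_c$. A vertex in none of these sets is *spare*. A centre that has not been closed is *short* while $|X_c|<k$.

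**Step 2: Components with few centres.** Let $K$ be a component with at most $m$ centres, one of them coarse and deficient. We claim that $|K|\ge k\,|C\cap K|$.

This is clear if $|K|>mk$. Otherwise $K$ is marked, and it is a union of at most $|K|/k\le m$ clusters of $\mathfrak P^*$, whose loads sum to at most $m$. The core of each $c\in C\cap K$ therefore contains a vertex within $2m/k$ of a central vertex of one of these clusters. This central vertex lies within $2\mu(c)+2m/k=2\sigma(c)$ of $c$. By (3), different centres obtain different central vertices, which proves the claim.

So $K$ has enough spare vertices to fill each of its coarse deficient centres up to exactly $k$. We do this in every such component. By (∗), a vertex added to $c$ has offset at most $5m\le5m^3\ell(c)$. By (4) and (6), the total offset is now $O(m^7S^*)$.

**Step 3: Filling centres along trails.** Form a digraph on the disjoint union of $C$ and $V$. It has an arc $c\to v$ for each old $c$ and $v\in Q_c$, and an arc $v\to c$ for each centre $c$ and $v\in X_c$. Arc lengths are given by $d$ and sum to $O(m^7S^*)$.

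From each old centre $c$ start $k-|X_c|$ trails, one after the other, and extend each along unused arcs as far as possible. An old centre has out-degree $k$ and in-degree $|X_c|$, so no trail gets stuck there. Nodes of $V$ have in-degree at most one. Hence every trail ends at a spare vertex or at a new centre. Each spare vertex ends at most one trail, and each new centre ends at most $k$.

If all trails of a short old centre $c$ have length at most $g\ell(c)$ and end at spare vertices, add these vertices to $X_c$. Otherwise leave $X_c$ unchanged. Every centre now has either $|X_c|=k$ or $X_c=H_c$, and (6) gives

$$e(X_c)\le3gk\mu(c),\qquad\hat e(X_c)\le2g\rho(c).\tag{8}$$

Let $Z_1$ be the set of short centres having a trail longer than $g\ell(c)$, and let $Z_2$ contain the other short centres. A member of $Z_2$ is new or has a trail of length at most $2g$ to a new centre. Thus every member of $Z_2$ lies within $2g$ of a new centre, and

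$$\sum_{c\in Z_1}\ell(c)=O(S^*/m^4),\qquad|Z_2|\le(k+1)\cdot O(mS^*/k)=O(mS^*).\tag{9}$$

**Step 4: Closing fine centres.** For each fine centre $c$, fix a nearest other centre $c'$. It is fine as well, with $\ell(c')\le\ell(c)$. While some fine short $c$ has $c'$ not closed, close $c$ and move $X_c=H_c$ to $c'$. The receiver then holds at least $k$ vertices and is never closed. Afterwards close every remaining fine short centre $c$, and move $H_c$ to the centre that received $H_{c'}$.

In both cases the receiver is within $2\ell(c)$ of $c$, and the new offsets are at most $3\ell(c)$. By (9), and by (4) and (6), the centres closed in this step satisfy

$$\sum\ell(c)=O(S^*/m),\qquad\sum\ell(c)=O(m^4W^*/k).\tag{10}$$

Next assign every spare dense vertex $v$ to a nearest centre that is not closed. If its nearest centre $c\in C$ was closed, then $d(v,c)\ge\ell(c)/2$. So the offset of $v$ is always at most $5d(v,C)\le15/m$.

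**Step 5: Closing coarse centres.** Let $Z$ be the set of centres that are still short. They are coarse and deficient, and by Step 2 their components have more than $m$ centres. Each holds at least $k/2$ vertices, all of offset at most $1$.

We divide $Z$ into leaders and followers. While some unprocessed $y\in Z$ has $m^{14}$ other unprocessed members of $Z$ within distance $4g$, make $y$ a *crowded leader* and make $m^{14}$ of these its followers. By (7) there are $O(S^*/m^{12})$ crowded leaders.

Let $Z'$ be the unprocessed rest. A ball of radius $2g$ contains at most $m^{14}$ members of $Z'$. We count $Z'\cap Z_1$ by (9), and $Z'\cap Z_2$ by the balls around the new centres:

$$|Z'|\le m^2\cdot O(S^*/m^4)+m^{14}\cdot O(mS^*/k)=O(S^*/m^2).$$

Scan $Z'$. A member within $12m$ of an existing leader becomes a follower of one such leader. Any other member becomes a *lonely leader*. There are $O(S^*/m^2)$ lonely leaders, and each is farther than $12m$ from every other leader.

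All leaders are now closed. A leader has at most $2m^{14}$ followers, which together miss at most $4k/m\le k/2$ vertices. It fills them up to $k$ from its own set. A crowded leader shares its remaining vertices evenly among its first $m^{14}$ followers. Thus each follower receives $O(k/m^{14})$ vertices, of offset at most $4g+1$.

Every surviving centre now holds at least $k$ vertices. If $|X_c|\ge2k$, cut $X_c$ as in Lemma 1, with $2k$ in place of $k$, into *blocks* of $2k$ to $4k-1$ vertices. Otherwise $X_c$ is a single block. The blocks keep the anchor $c$ and will be the final clusters.

It remains to spread the rest of each lonely leader $y$. Take centres $c_1,\dots,c_m$ for $y$ from (∗). None of them is a leader, so $H_{c_j}$ lies in blocks anchored within $5j+1$ of $y$. Let $p=\lfloor m/8\rfloor$. For $i\le p$, the sets $H_{c_1},\dots,H_{c_{8i}}$ contain at least $4ik$ vertices and so meet at least $i$ blocks. We can therefore choose distinct blocks $P_1,\dots,P_p$ such that the anchor of $P_i$ is within $40i+1<6m$ of $y$. No block is chosen by two lonely leaders.

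Give $P_i$ at most $\lceil k/(i\ln p)\rceil$ of the remaining vertices of $y$. This places all of them, because $\sum_{i\le p}1/i\ge\ln p$. Their offsets in $P_i$ are at most $42i$, so $e(P_i)$ grows by $O(k/\log m)$. Every block now has fewer than $5k$ vertices.

**Step 6: The remaining vertices.** All vertices that are still spare are sparse. Let each of them split one unit evenly among the dense vertices of its cluster in $\mathfrak P^*$. A dense vertex receives at most $4/(\theta k)$, so a block receives at most the integer $20/\theta$.

By integrality of flows, the spare vertices can be assigned to blocks, at most $20/\theta$ per block, so that each is within distance $1$ of a present member of its block. A maximum flow finds such an assignment without knowledge of $\mathfrak P^*$. The new offsets are $O(g)$. They sum to $O(m^{28})$ in each block and to $O(m^{28}S^*)$ overall.

**Verification.** All offsets created above are $O(g)$, which is (i).

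For (ii), consider one block. The vertices its anchor held after Step 3 contribute at most $3gk\theta=O(k/m^6)$, by (8). Step 4 contributes $O(k/m)$. Vertices received as a follower contribute $O(k/m^3)$. Spreading contributes $O(k/\log m)$, and Step 6 contributes $O(m^{28})$.

For (iii), call a vertex *displaced* if it was taken from a closed centre. By (4), (5), (8) and Step 6, the other vertices have total offset $O(m^{28}S^*)$. The vertices displaced from fine centres, crowded leaders and lonely leaders have total offset at most

$$3k\cdot O(S^*/m)+O(kg)\cdot O(S^*/m^{12})+O(km)\cdot O(S^*/m^2)=O(k/m)\,S^*.$$

By the second bounds in (7) and (10), the same total is also $O(m^4W^*)+O(kg\,n_0)=O(m^{17}W^*)$. Since $S^*\le W^*$ and $m^{28}\le k/m$, both claims follow.

For (iv), consider the surviving sets just before they are cut. At that time $\sum_c\hat e(X_c)$ is at most the total offset of the vertices that are not displaced, plus $3\ell(c)$ for each closed fine centre, plus $O(g)$ for each of the at most $n_0$ followers. This is $O(m^{28}S^*)$. By (2) and (iii), cutting adds $O(S^*)$. Spreading adds $O(m^2)$ per lonely leader, hence $O(S^*)$. Step 6 adds $O(m^{28}S^*)$.

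For (v), note that adding vertices cannot increase $b$. A block with at least $2k$ vertices has $b(P)\le e(P)/k$. Any other block contains all of $X_c$ for its anchor $c$, and there are three cases.

- If $c$ was not short after Step 3, then $b(P)\le2g\rho(c)$ by (8).
- If $c$ was short and fine, it received $H_a$ from a closed fine centre $a$. Then $b(P)\le\rho(c)+3\ell(a)\le\rho(c)+6\rho(a)$, and each $a$ is used at most once.
- If $c$ was short and coarse, then $\rho(c)>1/(2m^2)$, so $b(P)=O(g)=O(m^{13}\rho(c))$.

Hence $k\sum_Pb(P)\le e(V)+O(m^{13})\,k\sum_{c\in C}\rho(c)$. By (iii) and (4) this is $O(m^{28}W^*)$. □

**Theorem 4** *One can compute in polynomial time a lean $k$-cluster with*

$$L=O(k/\log k)\,L^*,\qquad S=O(k^{127/128})\,S^*,\qquad W=O(k^{127/128})\,W^*,\qquad B=O(k^{1/3})\,\bar\rho.$$

*In particular, the eight objectives of types $B,W,S,L$ have a common $O(k/\log k)$-approximation.*

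*Proof* Theorem 3 with $\alpha=m$ gives a lean $k$-cluster that meets the bounds on $S$, $W$ and $B$. By (1) it has $L=O(km\bar\rho)$. This suffices if $L^*\ge m^2\bar\rho$. It also suffices if $m$ is too small for Lemma 5, since $k$ is then bounded by a constant.

Otherwise, one of the values $t=2^i\bar\rho\le2m^2\bar\rho$ with $i\ge0$ satisfies $L^*\le t\le2L^*$. Divide all distances by $t$, apply Lemma 5, and then apply Lemma 4 with $h=m^{29}$ and $\Delta=O(m^{11})$. In the original scale, the result has

$$B=O(m^{40})\,t=O(m^{42})\,\bar\rho,\qquad L=O\big(k/\log m+m^{127}\big)\,t,$$

$$S=O\big(k/m+m^{86}\big)\,S^*,\qquad W=O\big(m^{28}+k/m+m^{86}\big)\,W^*.$$

As $m=\Theta(k^{1/128})$, these are the claimed bounds.

The algorithm does not know $L^*$. It computes the solution of Theorem 3 and tries every $t$, abandoning a run if one of its steps cannot be carried out. It discards all candidates that violate the bounds on $B$, $S$ or $W$, using $S(\mathfrak Q_S)$ and $W(\mathfrak Q_W)$ in place of $S^*$ and $W^*$. The candidate identified above survives this test. A surviving candidate with smallest $L$ therefore meets all four bounds. □

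*Proof of Theorem 1* For a single type, the claim follows from (1) and, for type $B$, from Lemma 1. Part (a) combines Proposition 2 with Theorem 3 and Proposition 3. Part (b) combines Theorems 2 and 4. Part (c) is Proposition 1. □

## 7 Conclusions

We have determined, up to constant factors, how well one partition can approximate any subset of the nine objectives of [1]. Table 1 lists the prices of pairs. By Theorem 1, the price of every larger set has the same order as that of its worst pair, so the table contains the whole classification.

**Table 1** Price of two objectives, by type

| | $B$ | $W$ | $S$ | $L$ |
|---|---|---|---|---|
| $B$ | $\Theta(1)$ | | | |
| $W$ | $\Theta(\sqrt k)$ | $\Theta(1)$ | | |
| $S$ | $\Theta(\sqrt k)$ | $\Theta(\sqrt k)$ | – | |
| $L$ | $\Theta(\sqrt k)$ | $\Theta(k/\log k)$ | $\Theta(k/\log k)$ | – |
| $U$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

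The bounds for seven and for eight objectives are attained in polynomial time, although the hidden constants in Theorem 4 are large. The $O(\sqrt k)$ bound for types $B$ and $L$ is proved here only as an existence statement.

All our lower bounds hold on the line, except the one separating $B$ from $W$. It would be interesting to know the price of that pair in fixed dimension. We also leave open whether the ratio $O(k/\log k)$ can be achieved simultaneously for all symmetric monotone norms of the vector of cluster loads.
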